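# THE COMPLEXITY OF ALL-AT-ONCE METHODS FOR ILL POSED OPTIMALITY SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many products with the state operator $A$ and its adjoint are needed, in the worst case and in exact arithmetic, to solve a linear inverse problem constrained by a state equation. All adaptive and randomized methods are allowed, and the control and observation operators may be used free of charge. Let $\kappa\ge50$ bound the condition number of $A$. Our main result is a reduction theorem for forward operators of size $m\times m$ and norm at most $\tau\le(m\kappa)^{-40}$, which is the regime of the small singular values of a severely ill posed problem. Whatever can be computed about such operators from $k$ products with $A$ and $A^*$ can also be computed, with almost the same probability of success, from $O(k/(\kappa\ln\tau^{-1}))$ exact applications of the forward operator and its adjoint. We also determine the cost of Tikhonov regularization for every prescribed bound $s_1\ge s_2\ge\cdots$ on the singular values. For a small regularization parameter $\alpha$, a fixed small tolerance, and unrestricted dimension, this cost is of order $\kappa m_\alpha\ln(e/(m_\alpha\sqrt\alpha))$, where $m_\alpha=\max\{m:s_m\ge m\sqrt\alpha\}$. The minimal residual (MINRES) method attains it. In particular, no method of this type improves on the order $[\ln(\alpha^{-1})]^2$ obtained by Nielsen and Mardal for exponential decay.

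**Key words.** PDE constrained optimization, all-at-once methods, inverse problems, MINRES, matrix-vector complexity, lower bounds

**AMS subject classifications.** 65F10, 65J22, 65Y20, 68Q17

## 1. Introduction

There are two common ways to solve an inverse problem that is constrained by a PDE. A reduced method eliminates the state, and must then solve the PDE and its adjoint in every step. An all-at-once method updates the control, the state, and the multiplier together, and needs only to apply the preconditioned differential operator. The attraction of the second approach is that the work on the state equation may be shared between the steps of the optimization; see, e.g., [2, 10, 11]. This paper determines how much can be gained in this way in the worst case.

Let $H_1$, $H_2$, and $H_3$ be the control, state, and observation spaces. We consider

$$\min_{v\in H_1,\,u\in H_2}\Big\{\tfrac12\|Tu-d\|^2+\tfrac12\alpha\|v\|^2\Big\}\quad\text{subject to}\quad Au=-Bv. \tag{1.1}$$

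The forward operator and the optimal control are

$$F=-TA^{-1}B,\qquad v_\alpha=(F^*F+\alpha I)^{-1}F^*d .$$

Nielsen and Mardal [16], continuing [15], analyzed the MINRES method [17] for the optimality system of (1.1). For severely ill posed problems they obtained the bound $O([\ln(\alpha^{-1})]^2)$ on the number of iterations, while their experiments showed a growth close to $\ln(\alpha^{-1})$. The two logarithms have different origins. One counts the singular values of $F$ above $\sqrt\alpha$, and the other is the price of one accurate solution of the state equation. A reduced method pays the product. Can MINRES, or a better method, pay only the sum?

We show that the answer is no, and that the reason is not particular to Tikhonov regularization. Let $\kappa\geq 50$ bound the condition number of $A$, and let the cost of a method be its number of products with $A$ and $A^*$. In outline, the results are as follows.

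(a) Consider any task concerning forward operators of size $m\times m$ and norm at most $\tau\le(m\kappa)^{-40}$. A method that solves the task at cost $k$, for all state equations that realize these operators, can be turned into a reduced method with
$$O\big(k/(\kappa\ln\tau^{-1})\big)$$
applications of $F$ and $F^*$ (Theorem 4.1). The denominator is the cost of one state solve to accuracy $\tau$. Thus the state solves cannot be amortized.

(b) If the singular values of $F$ are bounded by $\exp(-\gamma i^\nu)$, $0<\nu\le1$, and $\alpha$ is small enough, then the cost of computing $v_\alpha$ with error at most $\|d\|$ is of order $\kappa[\ln(\alpha^{-1})]^{1+1/\nu}$. The lower bound holds already in a dimension that is polynomial in $\kappa\ln(\alpha^{-1})$ (Theorem 5.1).

(c) For an arbitrary bound $s_i$ on the singular values, small $\alpha$, a fixed small tolerance, and unrestricted dimension, the cost of (1.1) is of order
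$$\kappa\, m_\alpha\ln\frac{e}{m_\alpha\sqrt\alpha},\qquad m_\alpha=\max\{m:s_m\ge m\sqrt\alpha\},$$
and MINRES is optimal up to a constant factor (Theorem 6.1). The lower bound applies to other regularization methods as well.

Lower bounds for deterministic iterative methods go back to Nemirovski and Yudin [14]; see also [21]. Randomized methods were treated by Braverman et al. [3] and Chewi et al. [5]. The closest results that we know are those of Dereziński, Epperly, and Meyer [7], with a shorter proof by Shamir [20] and extensions in [4]. They show that one linear system requires $\Omega(\kappa\ln\epsilon^{-1})$ products, and [7] gives the additive bound $\Omega(N+\kappa\ln\epsilon^{-1})$ when $N$ large singular values are left out of the condition number. For (1.1), results of this type bound either the cost of one state solve or the number of outer steps. To our knowledge, neither (a) nor the product lower bounds in (b) and (c) have appeared before.

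Several ideas are borrowed. The plan of the simulation in section 4, which queries the hidden object whenever the simulated method comes close to learning part of it, is that of lifting theorems in communication complexity [9]. Section 5 uses the Wishart technique of [3]. Section 6 uses the rotation argument of [5, 20], and a chain that is stretched by delays as in lower bounds for distributed optimization [18]. Our upper bound refines the polynomial argument of [1, 16].

The lower bounds concern the worst case over a class of operators, with $A$ available only through products. They do not predict the iteration count for a particular PDE. Nor do they conflict with the $\alpha$-robust preconditioners of [8, 12, 19], which use further knowledge of the differential operator.

Section 2 lists the assumptions, and section 3 treats the MINRES method. Results (a), (b), and (c) are proved in sections 4, 5, and 6. Symmetric positive definite state operators are discussed in Appendix A.

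## 2. Assumptions

All spaces are real Hilbert spaces, $0<\alpha\le1$, and $c$, $C$ denote positive constants, which are absolute unless stated otherwise. We write $P_V$ for the orthogonal projection onto $V$, $R^+$ for the pseudoinverse of $R$, and $\|\cdot\|_{\rm F}$ for the Frobenius norm. Other auxiliary notation is local to each section.

We call $(A,B,T)$ *admissible* if

- ($\mathcal A1$) $A:H_2\to H_2$ is invertible, $\|A^{-1}\|\le1$, and $\|A\|\le\kappa$;
- ($\mathcal A2$) $B:H_1\to H_2$ and $T:H_2\to H_3$ have norms at most $1$.

We say that the triple *realizes* $F=-TA^{-1}B$. The normalizations can be reached by scaling the state equation, the control, and the data, which changes $\alpha$ by a fixed factor. For a PDE, $A$ is the preconditioned operator, as in [16]. Ill-posedness is described by a sequence $1\ge s_1\ge s_2\ge\dots>0$ that tends to zero:

- ($\mathcal A3$) $F$ is compact and its singular values satisfy $\sigma_i(F)\le s_i$.

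In [16] the decay is imposed on the unregularized saddle point operator. That operator contains the invertible block $A$, and is therefore not compact when $H_2$ has infinite dimension. For this reason we put the assumption on $F$.

An *all-at-once method of cost $k$* is given $B$, $T$, $d$, and all parameters. It may request at most $k$ products $Ax$ or $A^*x$, and then it returns an output. The requests and the output may be arbitrary measurable functions of the input, the earlier answers, and random numbers. This covers Krylov and block Krylov methods, inexact nested iterations, recycling, and all preconditioners that are built from such products. A *reduced method of cost $q$* is given $d$ and the parameters, and may request at most $q$ exact products $Fv$ or $F^*y$.

Since $\sqrt\alpha\|v_\alpha\|\le\|d\|/2$, a natural accuracy requirement for (1.1) is

$$\sqrt\alpha\,\|v-v_\alpha\|\le\epsilon\|d\|. \tag{2.1}$$

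We use two standard facts about Gaussian measures.

- (G1) A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. An $n\times n$ matrix with independent $N(0,1/n)$ entries has norm larger than $3$ with probability at most $e^{-n/2}$ [6].
- (G2) Suppose that linear measurements of a Gaussian vector are chosen one at a time as functions of the earlier outcomes. Given the outcomes, the vector has the same conditional law as if these measurements had been fixed in advance [21].

## 3. Optimality system and the MINRES method

The optimality system of (1.1) is $\mathcal A_\alpha p=b$, where

$$\mathcal A_\alpha=\begin{bmatrix}\alpha I&0&B^*\\0&T^*T&A^*\\B&A&0\end{bmatrix},\qquad p=\begin{bmatrix}v_\alpha\\u\\w\end{bmatrix},\qquad b=\begin{bmatrix}0\\T^*d\\0\end{bmatrix}.$$

One MINRES iteration has cost $2$. In this section $(A,B,T)$ is admissible, $F$ is compact, $\tau\in[\sqrt\alpha,1]$ is arbitrary, and $N_\tau$ is the number of singular values of $F$ larger than $\tau$.

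**LEMMA 3.1.** *There are $N\le N_\tau$ numbers $\lambda_j\in(4\tau^2,1/2)$ such that*
$$\mathrm{sp}(\mathcal A_\alpha)\subset[-3\kappa,-\tfrac12]\cup[\alpha/5,4\tau^2]\cup\{\lambda_1,\dots,\lambda_N\}\cup[\tfrac12,3\kappa].$$

*Proof.* Clearly $\|\mathcal A_\alpha\|\le\kappa+2\le3\kappa$. Put $\mathcal H=\alpha I+F^*F$. Block elimination gives

$$\mathcal A_\alpha^{-1}=\mathcal L\mathcal H^{-1}\mathcal L^*+\mathcal D, \tag{3.1}$$

where

$$\mathcal L=\begin{bmatrix}I\\-A^{-1}B\\-A^{-*}T^*F\end{bmatrix},\qquad \mathcal D=\begin{bmatrix}0&0&0\\0&0&A^{-1}\\0&A^{-*}&-A^{-*}T^*TA^{-1}\end{bmatrix}.$$

Here $I\le\mathcal L^*\mathcal L\le3I$ and $\|\mathcal D\|\le2$. Hence $-2I\le\mathcal A_\alpha^{-1}\le(5/\alpha)I$.

It remains to count the spectrum of $\mathcal A_\alpha^{-1}$ in $(2,1/(4\tau^2))$, when this interval is nonempty. Remove the $N_\tau$ largest singular values from $F$, and let $\mathcal H_\tau\le2\tau^2I$ be the corresponding version of $\mathcal H$. The nonzero spectrum of $\mathcal L\mathcal H_\tau^{-1}\mathcal L^*$ lies in $[1/(2\tau^2),\infty)$. Therefore $\mathcal L\mathcal H_\tau^{-1}\mathcal L^*+\mathcal D$ has no spectrum in $(2,1/(2\tau^2)-2)$, which contains our interval. This operator differs from $\mathcal A_\alpha^{-1}$ by a self-adjoint operator of rank at most $N_\tau$. Such a perturbation puts at most $N_\tau$ eigenvalues into a spectral gap. ∎

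**PROPOSITION 3.2.** *Let $0<\epsilon\le1$, and let $v_k$ be the control component of the $k$th MINRES iterate, with zero initial guess. Then $\|\mathcal H^{1/2}(v_k-v_\alpha)\|\le\epsilon\|d\|$, and hence (2.1) holds, provided that*
$$k\ge C\kappa\ln\frac e\tau\,\Big(N_\tau+\frac\tau{\sqrt\alpha}\ln\frac e\epsilon\Big). \tag{3.2}$$

*Proof.* Let $r_k$ be the residual. By (3.1), $v_\alpha-v_k=\mathcal H^{-1}\mathcal L^*r_k$, so that
$$\|\mathcal H^{1/2}(v_k-v_\alpha)\|\le\sqrt{3/\alpha}\,\|r_k\|.$$
Comparison with $v=0$ in (1.1) gives $\|u\|\le\|v_\alpha\|\le\|d\|/\sqrt\alpha$ and $\|w\|\le\|Tu-d\|\le\|d\|$. Thus $\|p\|\le\sqrt{3/\alpha}\,\|d\|$. Moreover, $\|r_k\|\le\|\Psi(\mathcal A_\alpha)\mathcal A_\alpha p\|$ for every polynomial $\Psi$ of degree at most $k$ with $\Psi(0)=1$. It is therefore enough to find such a polynomial with

$$|\lambda\Psi(\lambda)|\le\epsilon\alpha/5\quad\text{on }\mathrm{sp}(\mathcal A_\alpha). \tag{3.3}$$

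For odd $j$, the function $D_j(x)=\sin(j\arcsin x)/(jx)$ is an even polynomial of degree $j-1$. It satisfies $D_j(0)=1$ and $|D_j(x)|\le\min\{1,1/(j|x|)\}$ on $[-1,1]$. Let $i$ and $j$ be the least odd integers with $i\ge e\tau\sqrt{20/\alpha}$ and $j\ge6e\kappa$, and let $a=2+\lceil\ln(1/\epsilon)\rceil$. Define

$$Q(\lambda)=\lambda\,D_i\Big(\frac{\sqrt\lambda}{2\tau}\Big)^a\prod_{t=1}^N\Big(1-\frac\lambda{\lambda_t}\Big),\qquad \lambda\Psi(\lambda)=Q(\lambda)\,D_j\Big(\frac\lambda{3\kappa}\Big)^l,$$

where $n=\deg Q$ and $l=\lceil n\ln(3/\tau^2)+\ln(20/(\epsilon\alpha))\rceil\ge n$. We check (3.3) on each part of the spectrum.

- At the points $\lambda_t$ we have $\Psi=0$.
- On $[\alpha/5,4\tau^2]$ we have $|D_i(\sqrt\lambda/(2\tau))|\le e^{-1}\sqrt{\alpha/(5\lambda)}$, and the other factors of $\Psi$ have modulus at most $1$. Hence $|\lambda\Psi|\le e^{-a}\alpha/5$.
- Let $1/2\le|\lambda|\le3\kappa$. Since $|Q|\le4$ on $[0,4\tau^2]$, the extremal growth property of Chebyshev polynomials gives $|Q(\lambda)|\le4(2+|\lambda|/\tau^2)^n\le4(5|\lambda|/\tau^2)^n$. The last factor is at most $e^{-l}(2|\lambda|)^{-n}$ in modulus. Now (3.3) follows from the choice of $l$.

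Finally, $\deg\Psi\le n+jl$ and $\ln(1/\sqrt\alpha)\le(\tau/\sqrt\alpha)\ln(e/\tau)$. This gives (3.2). ∎

## 4. From all-at-once methods to reduced methods

We first state the theorem and comment on it. The proof occupies sections 4.1–4.4.

**THEOREM 4.1.** *Let $m\ge1$, $\kappa\ge50$, and $0<\tau\le(m\kappa)^{-40}$. Put*
$$L=m\kappa\ln(1/\tau),\qquad n=\lceil L^9\rceil .$$
*There are fixed operators $B:\mathbb R^m\to\mathbb R^{2n}$ and $T:\mathbb R^{2n}\to\mathbb R^m$, and for every $F\in\mathbb R^{m\times m}$ with $\|F\|\le\tau$ a random matrix $A_F$, with the following properties.*

*(i) The triple $(A_F,B,T)$ realizes $F$, and it is admissible with probability at least $1-\tau$.*

*(ii) For every all-at-once method of cost $k$ there is a reduced method of cost at most*
$$\frac{6400\,k}{\kappa\ln(1/\tau)} \tag{4.1}$$
*such that, for all such $F$ and all $d$, the law of its output on $F$ and the law of the output of the given method on $(A_F,B,T)$ differ by at most $\tau^{1/4}$ in total variation.*

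A *task* is any rule that tells, for given $F$ and $d$, which outputs are acceptable. Examples are minimization with an arbitrary penalty, the choice of a regularization parameter, and the computation of singular values. Suppose that an all-at-once method solves a task with probability at least $\beta_0$ for all admissible realizations of some set of operators $F$ as above. Then the reduced method solves it on that set with probability at least $\beta_0-2\tau^{1/4}$. Hence every lower bound for randomized reduced methods on such a set is multiplied by $c\kappa\ln(1/\tau)$.

This factor has the right order. Conjugate gradients on the normal equations of $A$ give $Fv$ with error $\tau^a\|v\|$ at cost $Ca\kappa\ln(1/\tau)$ for $a\ge1$, and likewise for $F^*$. If an optimal reduced method tolerates such errors for a fixed $a$, then nested iteration is optimal up to a constant factor.

*Remark.* For a severely ill posed problem, the number $m$ of singular values above $\tau$ is bounded by a power of $\ln(1/\tau)$. The condition on $\tau$ then holds for all small $\tau$. Also, only the unknown part of the forward operator has to be small. If $F_0$ is known and $\|F_0\|\le1/2$, then
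$$\Big(A\oplus I,\ \ 2^{-1/2}\begin{bmatrix}B\\I\end{bmatrix},\ \ 2^{-1/2}\begin{bmatrix}T&-2F_0\end{bmatrix}\Big)$$
realizes $F_0+F/2$, and it is admissible whenever $(A,B,T)$ is.

We have not optimized the constants. The assumptions imply $\ln(1/\tau)\ge156$, and consequently

$$L\le\tau^{-1/16},\qquad 2\kappa^2\le\tau^{-1/16}. \tag{4.2}$$

### 4.1. The state operator

Let $\Gamma$ be an $n\times n$ matrix with independent $N(0,1/n)$ entries. Let $S$ be an independent skew-symmetric matrix with independent $N(0,1/n)$ entries above the diagonal. Let $E\in\mathbb R^{n\times m}$ consist of the first $m$ columns of the identity, and put

$$\beta=\kappa/50,\qquad G=5(I-\beta S),\qquad Z=G^{-1}E,\qquad\Pi=ZZ^+.$$

Define

$$W=\Gamma-\Pi\Gamma\Pi+(Z^+)^*FZ^+,\qquad A_F=\begin{bmatrix}G&0\\W&G^*\end{bmatrix},\qquad B=\begin{bmatrix}E\\0\end{bmatrix},\qquad T=\begin{bmatrix}0&E^*\end{bmatrix}.$$

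Then $-TA_F^{-1}B=Z^*WZ=F$. For fixed $S$, let $\mu_F$ be the law of $W$. It is the law of $\Gamma$ conditioned on $Z^*\Gamma Z=F$, that is, a Gaussian measure on an affine space with covariance $n^{-1}I$ along that space.

The matrix $S$ has the law of $(\Gamma-\Gamma^*)/\sqrt2$. By (G1), $\|S\|\le5$ and $\|\Gamma\|\le3$ except with probability $2e^{-n/2}\le\tau$. We always have $(Gx,x)=5\|x\|^2$, and $\|S\|\le5$ implies

$$\|G\|\le5+\kappa/2\le\kappa,\qquad \kappa^{-1}\|v\|\le\|Zv\|\le\|v\|. \tag{4.3}$$

If also $\|\Gamma\|\le3$, then $\|W\|\le6+\kappa^2\tau\le7$. It follows that $\|A_F\|\le12+\kappa/2\le\kappa$ and $(A_Fx,x)\ge\|x\|^2$. This proves (i).

We turn to (ii). If $k>L$, the reduced method reads $F$ with $m$ products and samples $A_F$ itself. Assume therefore that $k\le L$. The reduced method can draw the random numbers of the given method, so we may take the latter to be deterministic.

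A product with $A_F$ or $A_F^*$ can be computed from two *steps* of the form
$$x\mapsto(Sx,\,Wx,\,W^*x).$$
After orthogonalizing, and adding steps if necessary, we may assume that the method takes exactly $h=2k\le2L$ steps, with orthonormal vectors $x_1,\dots,x_h$. Put

$$K_t=\mathrm{span}\{x_1,\dots,x_t\},\qquad R_t=P_{K_t^\perp}Z .$$

Thus $\|R_tv\|$ is the distance from the solution of $Gx=Ev$ to the space explored so far.

### 4.2. A volume estimate

We show that $R_t$ can be small in only a few directions. Let $\delta=L^{-3}$ and

$$g_t=P_{K_t^\perp}Sx_t,\qquad V_t=\mathrm{ran}\,E+K_t+SK_{t-1}.$$

We call step $t$ *good* if

$$\|P_{V_t}g_t\|\le\delta\quad\text{and}\quad\big|\,\|P_{V_t^\perp}g_t\|-1\big|\le\delta,$$

and *bad* otherwise. This depends only on $S$ and $x_1,\dots,x_t$. The next lemma is deterministic.

**LEMMA 4.2.** *Assume that $\|S\|\le5$ and that steps $1,\dots,t$ are good, where $0\le t\le h$. Then the singular values $\rho_1\le\dots\le\rho_m$ of $R_t$ satisfy*
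$$\rho_1\cdots\rho_q\ge(2\kappa^2)^{-q}e^{-100t/\kappa}\quad\text{for }q=1,\dots,m. \tag{4.4}$$

*Proof.* For $t=0$ this follows from (4.3), so let $t\ge1$. Let $y_j$ be the unit vector in the direction of $P_{V_j^\perp}g_j$. Then $\|g_j-y_j\|\le2\delta$. The $y_j$ are orthonormal, because $y_j\perp V_j$ and $y_i\in V_j$ for $i<j$. Let $X$, $Y$, and $\widehat Y$ be the $n\times t$ matrices with columns $x_j$, $y_j$, and $g_j$, and put

$$N=Y^*X,\qquad M=Y^*(I-\beta S)X .$$

From $y_j\perp V_j$ we obtain three exact statements:

- $Y^*E=0$;
- $N$ is a strictly upper triangular contraction;
- $M$ is upper triangular, and $|M_{jj}|=\beta(y_j,g_j)\ge\beta(1-\delta)$.

Skew-symmetry gives $(x_j,Sx_j)=0$, and $(x_i,Sx_j)=-(g_i,x_j)$ for $i<j$. Also $(g_i,x_j)=0$ for $i\ge j$. Hence $SX=\widehat Y-X\widehat Y^*X$. Since $\|\widehat Y-Y\|\le2\delta\sqrt t$, we find that

$$M=N-\beta(I-N^2)+M',\qquad\|M'\|\le4\beta\delta\sqrt t\le1/\beta .$$

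Define $r\in(0,1)$ by $r/(1-r^2)=\beta$. Then
$$N-\beta(I-N^2)=\frac\beta r\,(I+rN)(N-rI).$$
The matrix $J=(r/\beta)(I-r^2N^2)^{-1}$ has norm at most $1$. Consider
$$\Phi=JM=(N-rI)(I-rN)^{-1}+JM'.$$
The first term on the right is a contraction, because
$$\|(N-rI)\xi\|^2-\|(I-rN)\xi\|^2=(1-r^2)(\|N\xi\|^2-\|\xi\|^2)\le0 .$$
Thus $\|\Phi\|\le e^{1/\beta}$. From $2\sinh(\ln r^{-1})=1/\beta$ we get $r\ge e^{-1/(2\beta)}$, and the triangular structure yields
$$|\det\Phi|\ge\big(r(1-\delta)\big)^t\ge e^{-t/\beta}.$$
The singular values $\phi_1\le\dots\le\phi_t$ of $\Phi$ therefore satisfy

$$\phi_1\cdots\phi_j\ge e^{-2t/\beta}=e^{-100t/\kappa}\quad\text{for }0\le j\le t. \tag{4.5}$$

It remains to compare $\Phi$ with $R_t$. For $v\in\mathbb R^m$ put $\xi=X^*Zv$. Then $GX\xi=Ev-GR_tv$, and so $5M\xi=-Y^*GR_tv$. By (4.3),

$$\|\Phi\xi\|\le\kappa\|R_tv\|,\qquad\|\xi\|\ge\kappa^{-1}\|v\|-\|R_tv\| .$$

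Suppose that $\rho_j\le1/(2\kappa)$. On the span of the first $j$ right singular vectors of $R_t$ we then have $\|\xi\|\ge\|v\|/(2\kappa)$. Hence $j\le t$, and $\phi_j\le2\kappa^2\rho_j$ by the min-max principle. If instead $\rho_j>1/(2\kappa)$, then $2\kappa^2\rho_j\ge1$. Multiplying over $j\le q$ and using (4.5), we obtain (4.4). ∎

### 4.3. Bad steps are rare

The matrix $W$ depends on $S$, so a method might use products with $W$ to produce a bad step. We exclude this by comparison with the *reference experiment*, in which $W$ is replaced by $\Gamma$.

Fix $S$ and, for the moment, vectors $x_1,\dots,x_t$ such that $R_t$ is injective. Knowing $Wx_j$ and $W^*x_j$ for $j\le t$ is the same as knowing
$$W_{[t]}=W-P_{K_t^\perp}WP_{K_t^\perp}.$$
We have $Z^*\Gamma Z=Z^*\Gamma_{[t]}Z+R_t^*\Gamma R_t$. The last term is independent of $\Gamma_{[t]}$, and it has the nonsingular covariance $n^{-1}(R_t^*R_t)\otimes(R_t^*R_t)$. Thus $(\Gamma_{[t]},Z^*\Gamma Z)$ is a nondegenerate Gaussian vector. This has two consequences.

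- Under $\mu_F$, the matrix $W_{[t]}$ is a nondegenerate Gaussian vector in the space where $\Gamma_{[t]}$ takes its values. Its covariance does not depend on $F$.
- Let $\pi_t$ be the conditional density of $Z^*\Gamma Z$ given $\Gamma_{[t]}$. By Bayes' formula, the law of $W_{[t]}$ has density $\pi_t(F)/\pi_0(F)$ with respect to the law of $\Gamma_{[t]}$.

The second statement remains true for the answers to adaptively chosen steps, as long as $R_t$ is injective. Indeed, by (G2) the density ratio of step $j$, given the earlier steps, is $\pi_j(F)/\pi_{j-1}(F)$, and these ratios telescope.

**LEMMA 4.3.** *Let $\|F\|\le\tau$. When the method is run on $A_F$, the probability that $\|S\|>5$ or that some step is bad is at most $\tau$.*

*Proof.* In the reference experiment, condition on $\Gamma$ and on the first $t$ steps. By (G2), $g_{t+1}$ is then centered Gaussian with covariance $n^{-1}P_{K_{t+1}^\perp}$. The space $V_{t+1}\supset K_{t+1}$ is fixed and has dimension at most $5L$. The means of $\|P_{V_{t+1}}g_{t+1}\|$ and $\|P_{V_{t+1}^\perp}g_{t+1}\|$ are thus within $\delta/2$ of $0$ and $1$, respectively. By (G1), step $t+1$ is bad with probability at most
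$$3e^{-n\delta^2/8}\le3e^{-L^3/8}.$$

Let $\mathcal E_t$ be the event that $\|S\|\le5$ and that step $t+1$ is the first bad step. It is determined by $S$ and the answers in the first $t$ steps. On this event Lemma 4.2 applies to $R_t$. The formula for a Gaussian density and (4.3) give

$$\pi_t(F)\le\Big(\frac n{2\pi}\Big)^{m^2/2}\det(R_t^*R_t)^{-m},\qquad \pi_0(F)\ge\Big(\frac n{2\pi}\Big)^{m^2/2}e^{-nm\kappa^4\tau^2/2}.$$

By (4.2) we have $nm\kappa^4\tau^2\le2$. Using (4.4) with $q=m$, we obtain

$$\frac{\pi_t(F)}{\pi_0(F)}\le e\,(2\kappa^2)^{2m^2}e^{200mh/\kappa}\le\tau^{-401m^2}\le e^{L^2}\quad\text{on }\mathcal E_t .$$

The probability in the lemma is therefore at most
$$e^{-n/2}+3h\,e^{L^2-L^3/8}\le e^{-L}\le\tau .\qquad∎$$

### 4.4. The simulation

Put $\theta=\tau^{1/8}$. The reduced method draws $S$, and stops if $\|S\|>5$. It keeps a subspace $\mathcal N\subset\mathbb R^m$, initially $\{0\}$, and runs the given method. When the latter chooses $x_t$, it does the following.

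1. If step $t$ is bad, it stops.
2. As long as some $v$ satisfies $\|R_tv\|<\theta\,\mathrm{dist}(v,\mathcal N)$, it selects one by a fixed measurable rule, requests $Fv$ and $F^*v$, and adds $v$ to $\mathcal N$.
3. It forms $F_t=F-P_{\mathcal N^\perp}FP_{\mathcal N^\perp}$, which is known from these requests.
4. It returns $Sx_t$, together with a sample of $(Wx_t,W^*x_t)$ from the law $\mu_{F_t}$ conditioned on the earlier answers.

The last instruction is well defined by Lemma 4.2 and the nondegeneracy noted in section 4.3. After $h$ steps, the output of the given method is returned. If the simulation stops earlier, the output is arbitrary.

*The cost.* Let $v_1,\dots,v_q$ be the selected vectors, and let $t$ be the last completed step. Since $\|R_jv\|$ is nonincreasing in $j$,
$$\|R_tv_i\|\le\theta\,\mathrm{dist}\big(v_i,\mathrm{span}\{v_1,\dots,v_{i-1}\}\big).$$
Write $\mathrm{vol}$ for the $q$-dimensional volume of a parallelepiped. Hadamard's inequality gives
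$$\rho_1\cdots\rho_q\,\mathrm{vol}(v_1,\dots,v_q)\le\mathrm{vol}(R_tv_1,\dots,R_tv_q)\le\theta^q\,\mathrm{vol}(v_1,\dots,v_q).$$
By (4.4) and (4.2),
$$e^{-200k/\kappa}\le(2\kappa^2\theta)^q\le\tau^{q/16}.$$
Thus the number $2q$ of requests obeys (4.1) in every run.

*The law of the output.* Fix $S$ and a history up to the choice of $x_t$, with all steps good. After instruction 2 we have $\|P_{\mathcal N^\perp}v\|\le\|R_tv\|/\theta$ for all $v$, and so $\|P_{\mathcal N^\perp}R_t^+\|\le1/\theta$. Consider
$$\Delta=(R_t^+)^*(F-F_t)R_t^+ .$$
Since $R_t^+$ vanishes on $K_t$ and $R_t^+Z=I$,

$$\Delta_{[t]}=0,\qquad Z^*\Delta Z=F-F_t,\qquad\|\Delta\|_{\rm F}^2\le m\tau^2\theta^{-4}=m\tau^{3/2}.$$

Translate $\mu_{F_t}$ by $\Delta$. The result lives on the same affine space as $\mu_F$ and has the same covariance. The two means differ by the orthogonal projection of $\Delta$ onto $\{W:Z^*WZ=0\}$. Their Kullback–Leibler divergence is thus at most $\frac12nm\tau^{3/2}$.

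The translation does not change $W_{[t]}$. Hence the same bound holds for the laws of $W_{[t]}$ under $\mu_F$ and $\mu_{F_t}$, with $x_1,\dots,x_t$ and $F_t$ held fixed. These laws are Gaussian with equal covariances. The divergence between their conditional laws given $W_{[t-1]}$ is therefore independent of the value of $W_{[t-1]}$, and by the chain rule it obeys the same bound. By (G2), these conditional laws are those of the true and the simulated answer in step $t$.

Now stop the true run under the same conditions as the simulation. The matrix $S$ has the same law in both. By the chain rule and (4.2), the divergence between the two stopped runs is at most
$$\tfrac12hnm\tau^{3/2}\le2L^{11}\tau^{3/2}\le\tau^{3/4}.$$
By Pinsker's inequality their total variation distance is at most $\tau^{3/8}$. By Lemma 4.3 the true run is stopped with probability at most $\tau$. Since $\tau^{3/8}+\tau\le\tau^{1/4}$, the proof of Theorem 4.1 is complete. ∎

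## 5. Severely ill posed problems

We now apply Theorem 4.1 to (1.1). The case $\nu=1$ corresponds to the decay considered in [16].

**THEOREM 5.1.** *Let $s_i=\exp(-\gamma i^\nu)$, where $\gamma>0$ and $0<\nu\le1$. There are $c,C,\alpha_0>0$, depending only on $\gamma$ and $\nu$, such that the following holds for $\kappa\ge50$ and $\alpha\le\min\{\alpha_0,\kappa^{-320}\}$.*

*(i) Under $\mathcal A1$–$\mathcal A3$, MINRES achieves $\|v_k-v_\alpha\|\le\alpha\|d\|$ within $C\kappa[\ln(\alpha^{-1})]^{1+1/\nu}$ iterations.*

*(ii) Suppose that an all-at-once method achieves $\|v-v_\alpha\|\le\|d\|$ with probability at least $2/3$ for every problem that satisfies $\mathcal A1$–$\mathcal A3$ and whose spaces have dimension at most $[\kappa\ln(\alpha^{-1})]^C$. Then its cost is at least $c\kappa[\ln(\alpha^{-1})]^{1+1/\nu}$.*

*Proof.* For (i), use Proposition 3.2 with $\tau=\sqrt\alpha$ and $\epsilon=\alpha^{3/2}$.

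For (ii), put $\tau=\alpha^{1/4}$, $m=\lfloor(\gamma^{-1}\ln\tau^{-1})^{1/\nu}\rfloor$, and $d=e_1$. For small $\alpha_0$ we have $\tau\le(m\kappa)^{-40}$. Every $m\times m$ matrix with $\|F\|\le\tau$ satisfies $\mathcal A3$. Theorem 4.1 gives a reduced method that succeeds with probability at least $1/2$ for every such $F$. By (4.1), it is enough to show that this method has cost at least $t=\lfloor m/2\rfloor$.

Assume that its cost is smaller. Take $F=\tau\,\Xi^*\Xi/(9m)$, where $\Xi$ is a standard Gaussian $m\times m$ matrix. By (G1), $\|F\|\le\tau$ with probability tending to $1$ as $\alpha\to0$. The norm of each column of $\Xi^{-1}$ is distributed as $1/|N(0,1)|$. Hence $\|F^{-1}\|\le9m^6/\tau$ with probability at least $1-1/m$. In that case $v^\dagger=F^{-1}d$ satisfies

$$\|v_\alpha-v^\dagger\|\le\alpha\|F^{-1}\|^3\le1 \tag{5.1}$$

for small $\alpha$.

Since $F$ is symmetric, we may assume that the method requests $Fx_1,\dots,Fx_t$ for orthonormal vectors whose span contains its output $v$. Let $K_j=\mathrm{span}\{x_1,\dots,x_j\}$. Eliminate the unknowns along $x_1,\dots,x_j$ from $Fv^\dagger=d$. This leaves a system
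$$F^{(j)}P_{K_j^\perp}v^\dagger=r_j\quad\text{on }K_j^\perp,$$
where $F^{(j)}$ is the Schur complement and $r_0=d$.

Put $D=m-j$, and disregard the factor $\tau/(9m)$. By the partition property of Wishart matrices [13, Theorem 3.2.10], step $j$ produces three objects that are independent, given the earlier steps:

- the pivot $\chi^2$, a chi-square variable with $D+1$ degrees of freedom;
- a standard Gaussian vector $g\in K_j^\perp$, such that the rest of the pivot column is $\chi g$;
- the Schur complement, a Wishart matrix on $K_j^\perp$ with $D$ degrees of freedom.

The answers $Fx_1,\dots,Fx_j$ are determined by the first $j$ pivot columns, so this description holds by induction also for adaptive requests; cf. [3].

Write $r_{j-1}=a+bx_j$ with $a\in K_j^\perp$. Then $r_j=a-bg/\chi$. For $D>4$ and any $z\in K_j^\perp$, the Laplace transform of $\|g+z\|^2$ gives

$$\mathbb E\|g+z\|^{-2}=\frac12\int_0^1(1-y)^{D/2-2}e^{-y\|z\|^2/2}\,dy\le\frac1{D-4+\|z\|^2}.$$

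Conditionally on the earlier steps, this bound and Jensen's inequality yield

$$\mathbb E\|r_j\|^{-2}\le\mathbb E\,\frac{\chi^2}{\chi^2\|a\|^2+(D-4)b^2}\le\frac{D+1}{D-4}\,\|r_{j-1}\|^{-2}.$$

Since $D\ge m/2$, it follows that $\mathbb E\|r_t\|^{-2}\le C$. Thus $\|r_t\|>2\tau$ with probability at least $1-4C\tau^2$. Moreover, $\|F^{(t)}\|\le\|F\|$. With probability tending to $1$ we therefore have
$$\|v-v^\dagger\|\ge\|P_{K_t^\perp}v^\dagger\|\ge\|r_t\|/\tau>2 .$$
By (5.1) the method then fails, which is a contradiction. ∎

## 6. Complexity analysis for arbitrary decay

For mildly ill posed problems the condition on $\tau$ in Theorem 4.1 may fail. We now give a different construction. It is specific to the reconstruction problem and uses a large dimension, but it covers every decay and a fixed tolerance. Put

$$m_\alpha=\max\{m:s_m\ge m\sqrt\alpha\},\qquad \mathcal K_\alpha=\kappa\,m_\alpha\ln\frac e{m_\alpha\sqrt\alpha}.$$

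Note that $m_\alpha\to\infty$ as $\alpha\to0$.

**THEOREM 6.1.** *Assume that $\kappa\ge50$ and $m_\alpha\ge300$.*

*(i) Under $\mathcal A1$–$\mathcal A3$, MINRES achieves (2.1) within $C\mathcal K_\alpha\ln(e/\epsilon)$ iterations, for $0<\epsilon\le1$.*

*(ii) For every all-at-once method of cost $k<\mathcal K_\alpha/30000$ there is a finite-dimensional problem satisfying $\mathcal A1$–$\mathcal A3$, with data*
$$d=Fv^\dagger,\qquad v^\dagger=F^*z,\qquad\|z\|\le1, \tag{6.1}$$
*for which the output $v$ satisfies, with probability at least $0.99$,*
$$\sqrt\alpha\,\|v-v_\alpha\|>\|d\|/20\qquad\text{and}\qquad\|v-v^\dagger\|>2\sqrt\alpha . \tag{6.2}$$

For fixed $\epsilon\le1/20$, the complexity of (1.1) is thus of order $\mathcal K_\alpha$. MINRES attains it without knowing $\kappa$ or the $s_i$. The main cases are as follows, with constants depending on $\gamma,\nu>0$.

| Bound $s_i$ | Complexity as $\alpha\to0$ |
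|---|---|
| $e^{-\gamma i}$ | $\kappa\,[\ln(\alpha^{-1})]^2$ |
| $e^{-\gamma i^\nu}$ | $\kappa\,[\ln(\alpha^{-1})]^{1+1/\nu}$ |
| $i^{-\gamma}$ | $\kappa\,\alpha^{-1/(2\gamma+2)}\ln(\alpha^{-1})$ |

*Remark.* The second inequality in (6.2) does not refer to Tikhonov's method. Suppose that the data in (6.1) carry noise of norm at most $\delta$. The choice $\alpha=\delta$ gives the classical estimate $\|v_\alpha-v^\dagger\|\le\sqrt\delta$. By (ii), any regularization method that guarantees the error $2\sqrt\delta$ has cost at least $c\mathcal K_\delta$ for small $\delta$. For the decay rates of Theorem 5.1, MINRES reaches this error at a cost of the same order. For these classes, a change of regularization method can therefore save at most a constant factor.

Part (i) follows from Proposition 3.2 with $\tau=\min\{1,(m_\alpha+1)\sqrt\alpha\}$, for which $N_\tau\le m_\alpha$. The rest of this section proves (ii).

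### 6.1. A chain with delays

Put $\omega=\kappa/25\ge2$. To a triple $X=(X_1,X_2,X_3)$ of square matrices of the same size, with $X_2$ invertible, we assign

$$A=6\begin{bmatrix}I&0&0\\X_1&X_2&0\\0&X_3&I\end{bmatrix},\qquad B=\begin{bmatrix}I\\0\\0\end{bmatrix},\qquad T=\begin{bmatrix}0&0&I\end{bmatrix}. \tag{6.3}$$

The forward operator is $F(X)=-\frac16X_3X_2^{-1}X_1$. We call $X$ *tame* if $\|X_j\|\le2\omega$ for all $j$ and the four matrices
$$X_2^{-1},\quad X_2^{-1}X_1,\quad X_3X_2^{-1},\quad X_3X_2^{-1}X_1$$
have norms at most $2$. Summing over the block diagonals of $A$ and $A^{-1}$ shows that (6.3) is then admissible. Tameness is preserved by direct sums and by simultaneous orthogonal similarity.

Define
$$M=2\lfloor m_\alpha/300\rfloor,\qquad f=8M\sqrt\alpha,\qquad\rho=1-\frac1\omega,\qquad\ell=1+\Big\lfloor\frac\omega2\ln\frac1{6f}\Big\rfloor .$$
Then $m_\alpha/300\le M\le m_\alpha/150$ and $6f\le m_\alpha\sqrt\alpha/e$. Hence

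$$M\ell\ge\mathcal K_\alpha/15000>2k. \tag{6.4}$$

Since $\rho\ge e^{-2/\omega}$, the number $\zeta=6f\rho^{1-\ell}$ is at most $1$.

Divide the coordinates of $\mathbb R^{(2M-1)\ell}$ into $2M-1$ consecutive segments of length $\ell$. Orient the odd segments to the left and the even ones to the right. Let $a_j$ and $b_j$ be the first and last coordinate vectors of segment $j$ in this orientation, and put $a_{2M}=0$. In particular, $b_1=e_1$ and $a_{2i-1}=e_{(2i-1)\ell}$. Let $\Sigma$ move each coordinate vector one place along its segment, with $\Sigma b_j=0$. Define

$$\begin{aligned}
X_1&=\sqrt\omega\,\sum_{i=1}^M(a_{2i-1}+a_{2i})\,a_{2i-1}^*,\qquad X_2=\omega(I-\rho\Sigma),\\
X_3&=-\zeta\sqrt\omega\,\Big(M^{-1/2}b_1b_1^*+\sum_{i=2}^Mb_{2i-1}(b_{2i-1}-b_{2i-2})^*\Big).
\end{aligned}$$

All three matrices are tridiagonal. The matrix $X_2^{-1}=\omega^{-1}\sum_{j\ge0}\rho^j\Sigma^j$ preserves the segments and satisfies
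$$\|X_2^{-1}\|\le1,\qquad\|X_2^{-1}a_j\|,\ \|X_2^{-*}b_j\|\le\omega^{-1/2},\qquad b_j^*X_2^{-1}a_j=\rho^{\ell-1}/\omega .$$
It follows that $X$ is tame and that

$$F=F(X)=f\sum_{i,j=1}^MD_{ij}\,b_{2i-1}a_{2j-1}^*,$$

where $(Dy)_1=M^{-1/2}y_1$ and $(Dy)_i=y_i-y_{i-1}$ for $i\ge2$. We have $\|D\|\le2$ and $\|D^{-1}\|\le\|D^{-1}\|_{\rm F}\le2M$. Thus $F$ has rank $M\le m_\alpha$ and norm at most $2f\le s_{m_\alpha}$, so $\mathcal A3$ holds. Also $\|F^+\|\le1/(4\sqrt\alpha)$.

Take
$$v^\dagger=M^{-1/2}\sum_{i=1}^Ma_{2i-1},\qquad d=Fv^\dagger=8\sqrt\alpha\,e_1 .$$
The unit vector $v^\dagger$ is orthogonal to $\ker F$. Hence $\|v_\alpha-v^\dagger\|\le\alpha\|F^+\|^2\le1/16$, and $v^\dagger=F^*z$ with $\|z\|\le1/(4\sqrt\alpha)$. We will show, for an enlarged and rotated version of this problem, that

$$\|v-v^\dagger\|>1/2 \tag{6.5}$$

with probability at least $0.99$. Then $\sqrt\alpha\|v-v_\alpha\|>7\sqrt\alpha/16>\|d\|/20$. Scaling the data, the solution, and the output by the known factor $4\sqrt\alpha$ gives (6.1) and (6.2).

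Put $h=2k$. Let $\mathcal P_h$ be the finite-dimensional space of real polynomials of degree at most $h$ in six noncommuting variables. Write $P(X)$ for the value of $P\in\mathcal P_h$ at $X_1,X_2,X_3$ and their adjoints. By tridiagonality and (6.4), $P(X)d$ is supported on the first $M\ell$ coordinates. Half of the nonzero entries of $v^\dagger$ lie beyond them, so

$$\|P(X)d-v^\dagger\|\ge1/\sqrt2\quad\text{for all }P\in\mathcal P_h. \tag{6.6}$$

### 6.2. Hiding the chain

Inequality (6.6) does not yet restrict a randomized method, since a random vector has components along the whole chain. We cannot hide the chain among many copies of itself, because this would violate $\mathcal A3$. The next lemma gives a substitute that does not contribute to the forward operator.

**LEMMA 6.2.** *There are a tame triple $Y$ with $F(Y)=0$ and a finite constant $C_0$, depending on $X$ and $h$, such that*
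$$\|P(X)\|\le C_0\|P(Y)\|_{\rm F}\quad\text{for all }P\in\mathcal P_h .$$

*Proof.* Consider
$$Y(\theta,\eta)=\left(\begin{bmatrix}\theta X_1&0\\0&0\end{bmatrix},\ \begin{bmatrix}\theta X_2&\eta I\\\eta I&0\end{bmatrix},\ \begin{bmatrix}\theta X_3&0\\0&0\end{bmatrix}\right).$$
For $\eta\ne0$ the middle matrix has the inverse
$$\begin{bmatrix}0&\eta^{-1}I\\\eta^{-1}I&-\theta\eta^{-2}X_2\end{bmatrix}.$$
Its upper left block vanishes, so $F(Y(\theta,\eta))=0$. The triple is tame for $0\le\theta\le1/(2\omega)$ and $1\le\eta\le2$. Let $Y$ be the direct sum over an $(h+1)\times(h+1)$ grid in this rectangle.

Suppose that $P(Y)=0$. The entries of $P(Y(\theta,\eta))$ are polynomials of degree at most $h$ in $(\theta,\eta)$. They vanish on the grid, and hence everywhere. Since $Y(1,0)=X\oplus0$, we get $P(X)=0$. Thus $P(Y)\mapsto P(X)$ is a well defined linear map on a finite-dimensional space, and it is therefore bounded. ∎

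### 6.3. Random rotation

Let $\widehat X$ be the direct sum of $X$ and $J$ copies of $Y$. Extend $d$ and $v^\dagger$ by zero. Then $F(\widehat X)=F(X)\oplus0$. Let $Q$ be a uniformly distributed orthogonal matrix, and run the method on (6.3) for the triple $(Q\widehat X_jQ^*)_{j=1}^3$, with data $Qd$. The operators $B$ and $T$ do not depend on $Q$.

The following lemma is a version of [20, Lemma 4] for several operators.

**LEMMA 6.3.** *On an enlarged probability space there are independent standard Gaussian vectors $g_1,\dots,g_{h+1}$ such that, almost surely,*
$$Q^*v=P_0(\widehat X)d+\sum_{i=1}^{h+1}P_i(\widehat X)g_i$$
*for some random $P_0,\dots,P_{h+1}\in\mathcal P_h$.*

*Proof.* Fix the random numbers of the method. A product with $A$ or $A^*$ can be computed from two steps, each of which applies the six rotated matrices to one vector. Let $x_1,\dots,x_h$ be these vectors, and put $x_{h+1}=v$ and $z_t=Q^*x_t$. Define $V_0=\mathrm{span}\{d\}$ and
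$$V_t=V_{t-1}+\mathrm{span}\{z_t,\ \widehat X_jz_t,\ \widehat X_j^*z_t:\ j=1,2,3\}.$$
Let the history at time $t$ consist of $z_1,\dots,z_t$, of $g_1,\dots,g_t$, and of $Q|_{V_t}$. It determines the data and all answers so far, and hence $x_{t+1}$. We claim that, given the history, $Q$ is uniform among the orthogonal matrices with this restriction. This is clear for $t=0$.

Assume the claim at time $t$. Then $P_{V_t^\perp}z_{t+1}$ has a known length and, if nonzero, a uniformly distributed direction. Multiply this direction by an independent chi variable with $\dim V_t^\perp$ degrees of freedom, and add an independent standard Gaussian vector in $V_t$. The result $g_{t+1}$ is standard Gaussian and independent of the history. If the length is zero, draw $g_{t+1}$ independently. In both cases
$$z_{t+1}\in V_t+\mathrm{span}\{g_{t+1}\}.$$
The new history reveals only $Q^*x_{t+1}$ and then the images under $Q$ of six known vectors. The claim at time $t+1$ follows from the invariance of the uniform measure.

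By induction, $V_t$ is contained in the span of the words of length at most $t$ applied to $d,g_1,\dots,g_t$. The lemma follows. ∎

We can now prove (6.5). Write $g_i=(g_i^0,g_i^1,\dots,g_i^J)$ according to the direct sum, and let $\mathbf g^l$ be the vector obtained by stacking $g_1^l,\dots,g_{h+1}^l$. The dimensions of these vectors do not depend on $J$. By the law of large numbers, for large $J$ we have, with probability at least $0.99$,

$$\sum_{l=1}^J\mathbf g^l(\mathbf g^l)^*\ge\frac J2I\qquad\text{and}\qquad C_0\|\mathbf g^0\|\le\frac{\sqrt{2J}}{10}. \tag{6.7}$$

Suppose that (6.7) holds and that $\|Q^*v-v^\dagger\|\le1/2$. The components in the copies of $Y$ give
$$\frac14\ge\sum_{l=1}^J\Big\|\sum_{i\ge1}P_i(Y)g_i^l\Big\|^2\ge\frac J2\sum_{i\ge1}\|P_i(Y)\|_{\rm F}^2 .$$
By Lemma 6.2 and the Cauchy–Schwarz inequality,
$$\Big\|\sum_{i\ge1}P_i(X)g_i^0\Big\|\le\frac{C_0\|\mathbf g^0\|}{\sqrt{2J}}\le\frac1{10}.$$
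The component in the first summand then gives $\|P_0(X)d-v^\dagger\|\le3/5$, which contradicts (6.6).

Thus $\|v-Qv^\dagger\|>1/2$ with probability at least $0.99$ over $Q$ and the random numbers of the method. By averaging, the same holds for some fixed $Q$. This is (6.5) for the rotated problem, and Theorem 6.1 is proved. ∎

## 7. Conclusion

We have studied inverse problems in which the state operator is available only through products. In the regime $\tau\le(m\kappa)^{-40}$, a method that works for all admissible state equations can be converted into a reduced method, at the rate of $O(1)$ forward or adjoint solves for every $\kappa\ln(1/\tau)$ products. This holds for every task. For Tikhonov regularization with small $\alpha$ and a fixed small tolerance, the worst-case cost is of order $\mathcal K_\alpha$ for every decay of the singular values, and MINRES attains it. The squared logarithm in [16] is thus a property of the problem class, and a uniformly smaller order requires more information about the state equation than products provide.

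Three questions remain open here. We do not know whether Theorem 4.1 holds without a relation between $\tau$ and $m$. Our hard examples are matrices, and we have not shown that they arise from a natural family of PDEs. Finally, the upper bounds assume exact arithmetic, so the effect of rounding on the optimality of MINRES needs a separate analysis.

## Appendix A. Symmetric positive definite state operators

The state operators constructed above are not symmetric. Given an admissible triple that realizes $F$, put

$$\widehat A=2\begin{bmatrix}I&0\\-B&A\end{bmatrix},\qquad A'=\widehat A^*\widehat A,\qquad B'=\begin{bmatrix}I\\0\end{bmatrix},\qquad T'=\begin{bmatrix}0&T\end{bmatrix}.$$

Then $I\le A'\le\kappa'I$ with $\kappa'=16\kappa^2$. Since $\widehat A^*B'=2B'$, the triple $(A',B',T')$ realizes $F/4$. A product with $A'$ takes one product with $A$ and one with $A^*$. Replacing $(F,d,\alpha)$ by $(F/4,d/4,\alpha/16)$ changes neither $v_\alpha$ nor (2.1). After this rescaling, the reduction theorem and the lower bounds for (1.1) therefore hold for symmetric positive definite state operators, with a factor of order $\sqrt{\kappa'}$ in place of $\kappa$.

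This order is attained. If $I\le A\le\kappa'I$, Chebyshev approximation gives a polynomial $\varphi$ of degree $O(\sqrt{\kappa'})$ with $1/2\le\lambda\varphi(\lambda)\le1$ on $[1,\kappa']$. The triple $(2\varphi(A)A,\varphi(A)B,T)$ is admissible with $\kappa=2$ and realizes $F/2$. Proposition 3.2 applies to it, and each iteration takes $O(\sqrt{\kappa'})$ products with $A$.
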